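\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\diamond$}
\newcommand{\EFXpm}{EFX$^{\pm}$}

\title{Leximin is \EFXpm{} and PO for identical valuations:\\ A proof by capping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible items among agents who share one arbitrary real-valued valuation for bundles. Aleksandrov (2020) proved that every leximin allocation is then \EFXpm{} and Pareto-optimal (PO). We give a short, self-contained proof in which both properties come from one argument. A leximin allocation stays PO when all valuations are capped at a common level, whereas a violation of \EFXpm{} yields a Pareto improvement under a suitable cap. The same cap also proves Aleksandrov's companion theorem for two agents with disjointly normalised valuations.
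\end{abstract}

\section{Introduction}

Our setting is fair division of indivisible items under \emph{general} valuations. A bundle may have any real value, so the same item can be a good in one bundle and a bad in another. For this setting, Aleksandrov~\cite{aleksandrov} introduced a relaxation of envy-freeness called \EFXpm{}. It makes two demands whenever agent $i$ envies agent $j$. If $i$ would gain from receiving one of $j$'s items, then deleting that item from $j$'s bundle must end the envy. If $i$ would gain from discarding one of their own items, then adding that item to $j$'s bundle must end the envy.

The main theorem of that paper~\cite[Theorem~4]{aleksandrov} says that, for any number of agents with \emph{identical} general valuations, every leximin allocation is \EFXpm{} and Pareto-optimal (PO). Its proof takes PO as known. For \EFXpm{}, it moves the offending item and works out where the two affected agents land in the new order of utilities.

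We show that this second argument is unnecessary. The usual proof of PO still works when all values above some level $c$ are lowered to $c$. With the right $c$, moving the offending item is itself a Pareto improvement.

\section{Motivation}

Moving the offending item helps the envious agent and may hurt the envied one. However, the envied agent remains above the envious agent's old utility. A cap can therefore hide the whole loss while leaving some of the gain visible.

\begin{example}
Three agents with the same additive valuation hold items worth $\{1\}$, $\{2\}$ and $\{4,5\}$. The item worth $4$ witnesses a violation of \EFXpm{} for agent~2 towards agent~3. Moving it to agent~2 changes the utilities from $(1,2,9)$ to $(1,6,5)$. Under the cap $5$, the change is from $(1,2,5)$ to $(1,5,5)$, and nobody loses.

Bads behave in the same way. With bundles $\{-9\}$, $\{-3,-4\}$ and $\{1\}$, moving the item worth $-3$ to agent~3 changes $(-9,-7,1)$ to $(-9,-4,-2)$. Under the cap $-4$, the change is from $(-9,-7,-4)$ to $(-9,-4,-4)$. \hfill$\diamond$
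\end{example}

\section{Our contributions}

We contribute proofs of known statements. They cover both positive theorems of~\cite{aleksandrov} at full strength. The other theorems there are finite counterexamples, which we do not revisit.

\begin{itemize}
\item For any number of agents with identical general valuations, we prove that every leximin allocation is \EFXpm{} and PO (Theorem~\ref{thm:identical}). The only tool is that leximin is PO under every cap (Lemma~\ref{lem:cap}).
\item For two agents with disjointly normalised valuations, we obtain the same conclusion with one extra inequality (Theorem~\ref{thm:two}).
\end{itemize}

None of the proofs relies on a cited result.

\section{Related work}

Plaut and Roughgarden~\cite{plaut} proved that leximin is envy-free up to any good (EFX) and PO for identical monotone valuations with non-zero marginals. They also treated two agents with normalised additive valuations and non-zero marginals. We take from them the ideas of moving the offending item and, for two agents, of letting the envied agent choose a bundle. Chen and Liu~\cite{chen} extended the result for identical valuations to a variant of EFX in which each item is always a good or always a bad. Aleksandrov~\cite{aleksandrov} defined \EFXpm{} and carried the argument over to arbitrary set functions.

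Barman et al.~\cite{barman} used leximin to obtain groupwise maximin share allocations of goods under identical valuations. Recently, Chandramouleeswaran and Nimbhorkar~\cite[Appendix~A]{cn} and Mackenzie and Suzuki~\cite[Appendix~A.2]{ms} gave short proofs that leximin is envy-free up to one good and PO for identical monotone submodular valuations. Both establish PO first and then appeal to the leximin order a second time for fairness.

The properties of the leximin order behind all these proofs are classical. Its preference for narrowing the gap between two agents is Hammond's equity principle~\cite{hammond}. Ogryczak and \'Sliwi\'nski~\cite{ogryczak} describe the order through total deviations beyond successive thresholds. Lemma~\ref{lem:cap} is implicit in that description, and we do not claim it as a new fact. Truncations of leximin also appear in bargaining theory~\cite{driesen}. The step for which we know no earlier source is the use of a cap to derive \EFXpm{} from Pareto-optimality.

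\section{Formal preliminaries}

\subsection{Model}

The agents form the set $[n]$ and the items form the set $[m]$. Agent $i$ has a \emph{general valuation}, that is, an arbitrary function $v_i:2^{[m]}\to\mathbb{R}$. We assume nothing about monotonicity, marginals or $v_i(\emptyset)$. The valuations are \emph{identical} if they all equal one function $v$.

An \emph{allocation} $A=(A_1,\ldots,A_n)$ is an ordered partition of $[m]$ into possibly empty bundles. The \emph{utility} of agent $i$ is $v_i(A_i)$, and $i$ \emph{envies} $j$ if $v_i(A_i)<v_i(A_j)$.

\subsection{Axiomatic properties}

\begin{definition}[\EFXpm{} \cite{aleksandrov}]\label{def:efx}
An allocation $A$ is \EFXpm{} if the following hold whenever $i$ envies $j$:
\begin{enumerate}
\item if $o\in A_j$ and $v_i(A_i\cup\{o\})>v_i(A_i)$, then $v_i(A_j\setminus\{o\})\le v_i(A_i)$;
\item if $o\in A_i$ and $v_i(A_i\setminus\{o\})>v_i(A_i)$, then $v_i(A_j\cup\{o\})\le v_i(A_i)$.
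\end{enumerate}
\end{definition}

In each condition, the two modified bundles partition $A_i\cup A_j$. So any violation provides agents $i\ne j$ and a partition $(S,T)$ of $A_i\cup A_j$ with
\begin{equation}\label{eq:violation}
v_i(A_i)<\min\{v_i(S),v_i(T)\}.
\end{equation}

\begin{definition}[PO]
An allocation $B$ \emph{Pareto-improves} $A$ if $v_h(B_h)\ge v_h(A_h)$ for every agent $h$, strictly for at least one. If no such $B$ exists, $A$ is PO. For $c\in\mathbb{R}\cup\{\infty\}$, the same terms \emph{under the cap $c$} refer to the valuations $M\mapsto\min\{v_h(M),c\}$.
\end{definition}

\subsection{The leximin solution}

Let $a_1\le\dots\le a_n$ and $b_1\le\dots\le b_n$ be the sorted, uncapped utilities in allocations $A$ and $B$. Write $B\succ A$ if the lists differ and $b_q>a_q$ at the first index $q$ where they do. An allocation $A$ is \emph{leximin} if no allocation $B$ satisfies $B\succ A$. One exists because there are finitely many allocations.

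\section{\EFXpm{} and PO: identical general valuations}

We first run the usual proof of Pareto-optimality with a cap in place.

\begin{lemma}\label{lem:cap}
For any general valuations, every leximin allocation is PO under every cap $c\in\mathbb{R}\cup\{\infty\}$.
\end{lemma}

\begin{proof}
Let $B$ Pareto-improve $A$ under the cap $c$, and let $a,b$ be the sorted lists above. Capping keeps them sorted. Raising entries of a vector cannot lower its $q$th smallest entry, so
\[
\min\{a_q,c\}\le\min\{b_q,c\}\qquad\text{for all }q\in[n].
\]
The sum of the capped utilities rises, so this is strict for some $q=k$. That forces $a_k<c$, so the cap leaves $a_1,\ldots,a_k$ unchanged. Hence $a_q\le b_q$ for $q<k$ and $a_k<b_k$. Thus $B\succ A$, and $A$ is not leximin.
\end{proof}

The main theorem follows by choosing the cap.

\begin{theorem}[{\cite[Theorem~4]{aleksandrov}}]\label{thm:identical}
If the agents have identical general valuations, then every leximin allocation is \EFXpm{} and PO.
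\end{theorem}

\begin{proof}
Let $A$ be leximin. It is PO by Lemma~\ref{lem:cap} with $c=\infty$.

If $A$ is not \EFXpm{}, take $i,j,S,T$ as in~\eqref{eq:violation} and put $c=\min\{v(S),v(T)\}$. Give $S$ to $i$ and $T$ to $j$. Both agents now reach the cap, $i$ was below it before, and nobody else is affected. This is a Pareto improvement under the cap $c$, contrary to Lemma~\ref{lem:cap}.
\end{proof}

\section{\EFXpm{} and PO: two agents with disjointly normalised valuations}

Valuations $v_1,v_2$ are \emph{disjointly normalised} if there is a number $d$ such that $v_h(M)+v_h([m]\setminus M)=d$ for both agents $h$ and all $M\subseteq[m]$. The preceding proof used identical valuations only to ensure that $j$ reaches the cap. Here it is enough to let $j$ choose.

\begin{theorem}[{\cite[Theorem~5]{aleksandrov}}]\label{thm:two}
If there are two agents and their general valuations are disjointly normalised, then every leximin allocation is \EFXpm{} and PO.
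\end{theorem}

\begin{proof}
Let $A$ be leximin. Again, it is PO by Lemma~\ref{lem:cap}. If it is not \EFXpm{}, take $i,j,S,T$ as in~\eqref{eq:violation}. Since $(S,T)$ now partitions $[m]$,
\[
c:=\min\{v_i(S),v_i(T)\}\le d/2\le\max\{v_j(S),v_j(T)\}.
\]
Give $j$ their preferred bundle among $S$ and $T$, and give $i$ the other. Both agents reach the cap $c$, and $i$ was below it before. This contradicts Lemma~\ref{lem:cap}.
\end{proof}

\section{Discussion}

The original proof of Theorem~\ref{thm:identical} relabels the agents by utility and locates the last agent tied with $i$. It then treats a moved good and a moved bad separately. In each case it sorts the agents again and considers three possibilities for who occupies the critical position. One can shorten that proof by merging the two cases and counting the agents at or below $v(A_i)$. Even then, two facts about the leximin order need proof: that it rewards a Pareto improvement, and that it rewards a transfer in which one agent may lose.

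The cap makes the second fact an instance of the first. Our proof compares sorted lists once, and does not follow any agent's rank or treat ties. Beyond the argument that PO requires anyway, it needs only the observation $a_k<c$ and the choice $c=\min\{v(S),v(T)\}$.

The proof also does not use that $i$ envies $j$, that only one item moves, or that only two agents take part. Under identical valuations, suppose that a group containing $i$ could redistribute its items so that every member gets more than $v(A_i)$. Capping at the smallest of these new values would again give a Pareto improvement. So the groupwise maximin share guarantee of leximin~\cite{barman} follows in the same way, for any common general valuation.

\section{Conclusion}

We reproved that every leximin allocation is \EFXpm{} and PO, both for any number of agents with identical general valuations and for two agents with disjointly normalised valuations. In both settings, the two properties hold for a single reason: no common cap allows a Pareto improvement on a leximin allocation.

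\end{document}
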